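# A short proof of the convergence theorem for affine sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** An affine sparsity constraint is a linear inequality in the nonzero pattern of a vector. Dong, Ahn and Pang showed that, under a rounding assumption, continuous approximations of a system of such constraints converge in the Pompeiu–Hausdorff sense to the closure of its solution set. We prove this theorem with a single construction, which moves a solution of either system a short distance to a solution of both. The argument needs no description of the closure and gives a sharp error bound. We state explicitly a normalization that the original proof also uses, and show that the theorem fails without it. We also give a short proof of the companion theorem on B(ouligand) stationary solutions, which extends it to matrices with columns of mixed signs.

**Keywords** Affine sparsity constraints · Surrogate functions · Set convergence · B-stationarity

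**Mathematics Subject Classification** 90C26 · 49J53

## 1 Introduction

The variables of a statistical model often cannot be selected independently of one another. An interaction term may be admitted only together with its main effects [2], or a group of predictors may have to enter as a whole. Dong, Ahn and Pang [4] expressed such rules as linear inequalities in the nonzero pattern of the parameter vector, and named them *affine sparsity constraints* (ASCs). These constraints are discontinuous, and their solution sets need not be closed.

For computation, the indicator of a nonzero coordinate is commonly replaced by a continuous surrogate, such as SCAD [5], MCP [9] or the capped $\ell_1$-function [10]. Surrogates in the objective function are studied in [1,7]. For surrogates in the constraints, the main result of [4], its Theorem 1, states that the approximate feasible sets converge to the closure of the exact one. Theorem 2 of the same paper characterizes when a limit of stationary solutions is stationary. Subsequent work treats integer and complementarity representations of ASCs [3] and the broader class of Heaviside composite problems [6,11]. We know of no proofs of the two theorems other than those in [4].

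The original proof of set convergence starts from a formula for the closure [4, Proposition 7], which rests on two earlier propositions and a continuity property of polyhedra. It then establishes two inclusions by different constructions. One rounds the surrogate values to a binary vector, and the other moves small nonzero coordinates to where the surrogates equal one. Both devices are due to [4], and we use them. Our simplification is to prove one symmetric statement: *the union of the exact and approximate sets lies close to their intersection*. One formula then gives both inclusions, and no closure theory is needed.

For stationary solutions, the proof in [4] uses an algebraic description of the tangent cones of the approximate sets, sign conditions on the derivatives of the surrogates, and approximating tangents defined in six cases. We vary one coordinate at a time and need none of these. This also covers columns of mixed signs, a case left open in [4, Sect. 6.2].

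Section 2 recalls ASC systems and the rounding assumption. Section 3 proves set convergence, and Sect. 4 treats stationary solutions. The proofs invoke no result of [4].

*Notation* We put $|t|_0=1$ for $t\ne0$ and $|0|_0=0$. As in [4], $\|\beta\|_0$ is the *vector* $(|\beta_j|_0)_{j=1}^n$. A matrix is split entrywise as $A=A^+-A^-$, where $A^\pm_{ij}=\max(\pm A_{ij},0)$. Its rows and columns are $A_{i\bullet}$ and $A_{\bullet j}$. We write supp for support, cl for closure, and $e^j$ for the $j$th unit vector. Distances are measured in the maximum norm; the choice of norm does not affect convergence.

## 2 ASC systems: definitions and the rounding assumption

Let $A\in\mathbb R^{m\times n}$, let $\Gamma$ be a subset of a Euclidean space, and let $b:\Gamma\to\mathbb R^m$. The extended ASC system has the solution set

$$
S\triangleq\{(\beta,\gamma)\in\mathbb R^n\times\Gamma \mid A\|\beta\|_0\le b(\gamma)\}, \tag{1}
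$$

denoted SOL-xASC$(A,b,\Gamma)$ in [4]. There $b$ is continuous and $\Gamma$ is closed and convex; we need none of these properties. In an ordinary ASC system, $\gamma$ is absent and $b$ is a fixed vector.

The following condition on a matrix $A$ and a vector $b$ is from [4].

**Assumption A** For every $I\subseteq\{1,\dots,n\}$, if the system

$$
Az\le b,\qquad z_j=1\ \text{ for all } j\in I
$$

has a solution in $[0,1]^n$, then it has one in $\{0,1\}^n$.

The assumption holds for every $b$ when $A$ is *column-wise uni-sign*, meaning that each column is nonnegative or nonpositive. Indeed, one rounds $z_j$ down for the nonnegative columns and up for the others.

## 3 Continuous approximation and set convergence

The Pompeiu–Hausdorff (PH) distance between two nonempty sets is

$$
\operatorname{dist}_{\rm PH}(X,Y)\triangleq\max\Big\{\sup_{x\in X}\operatorname{dist}(x,Y),\ \sup_{y\in Y}\operatorname{dist}(y,X)\Big\}.
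$$

Since distance functions are continuous, it is unchanged when either set is replaced by its closure. Two empty sets are at distance zero.

### 3.1 Surrogate functions

A *surrogate* is a continuous function $\rho:\mathbb R\times(0,\infty)\to[0,1]$ such that

$$
\rho(t,\tau)=1\quad\text{whenever } |t|\ge\tau. \tag{2}
$$

This is condition (R3) of [4]. We do not use the conditions (R1) and (R2) imposed there, which require pointwise convergence to $|t|_0$ as $\tau\downarrow0$, symmetry in $t$, and monotonicity in $|t|$.

A surrogate is *normalized* if $\rho(0,\tau)=0$ for all $\tau$. All five families in [4] are normalized. The property is not listed among (R1)–(R3), but it is used at the end of the proof of [4, Theorem 1]. Example 2 below shows that it has to be read as a hypothesis of that theorem.

Choose surrogates $p_j^\pm$ and positive widths $\delta=(\delta_j^\pm)_{j=1}^n$, and abbreviate $p^\pm(\beta)\triangleq(p_j^\pm(\beta_j,\delta_j^\pm))_{j=1}^n$. The approximate solution set is

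$$
S_\delta\triangleq\{(\beta,\gamma)\in\mathbb R^n\times\Gamma\mid G_\delta(\beta)\le b(\gamma)\},
\qquad G_\delta\triangleq A^+p^+-A^-p^-. \tag{3}
$$

Conditions (12) and (13) of [4] are the pointwise inequalities $A^-(p^+-p^-)\ge0$ and $A^+(p^+-p^-)\ge0$. Their left sides equal $G_\delta-Ap^+$ and $G_\delta-Ap^-$, respectively. Thus the requirement that one of them hold reads

$$
Ap^+\le G_\delta\ \text{ on }\mathbb R^n\qquad\text{or}\qquad Ap^-\le G_\delta\ \text{ on }\mathbb R^n. \tag{4}
$$

### 3.2 Convergence

The last assertion of the following theorem is [4, Theorem 1].

**Theorem 1** *Let Assumption A hold for $(A,b(\gamma))$ for every $\gamma\in\Gamma$, and let the surrogates be normalized. Suppose that $\delta$ satisfies (4), and put $\varepsilon\triangleq\|\delta\|_\infty$. Then every point of $S\cup S_\delta$ is within $\varepsilon$ of a point of $S\cap S_\delta$. Consequently,*

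$$
\operatorname{dist}_{\rm PH}(S_\delta,\operatorname{cl}S)\le\|\delta\|_\infty. \tag{5}
$$

*In particular, if (4) holds for all sufficiently small $\delta$, then $S_\delta$ converges to $\operatorname{cl}S$ in the PH sense as $\|\delta\|_\infty\downarrow0$.*

*Proof* Let $(\beta,\gamma)\in S\cup S_\delta$. There is a vector $z\in[0,1]^n$ with

$$
Az\le b(\gamma)\qquad\text{and}\qquad z_j=1\ \text{ whenever } |\beta_j|\ge\varepsilon.
$$

For a point of $S$, take $z=\|\beta\|_0$. For a point of $S_\delta$, one of $p^\pm(\beta)$ serves, by (2) and (4). By Assumption A we may take $z$ binary. Define

$$
\beta'_j\triangleq z_j\,\big(\beta_j+\varepsilon\operatorname{sign}(\beta_j)\big),\qquad\text{where }\operatorname{sign}(0)\triangleq1.
$$

If $z_j=1$, then $|\beta_j'-\beta_j|=\varepsilon$ and $|\beta'_j|\ge\varepsilon$. If $z_j=0$, then $\beta'_j=0$ and $|\beta_j|<\varepsilon$. Hence

$$
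\|\beta'-\beta\|_\infty\le\varepsilon\qquad\text{and}\qquad \|\beta'\|_0=p^+(\beta')=p^-(\beta')=z.
$$

At $(\beta',\gamma)$, both (1) and (3) therefore reduce to $Az\le b(\gamma)$, so this point lies in $S\cap S_\delta$. It follows that $S$ and $S_\delta$ are either both empty or at PH distance at most $\varepsilon$. Passing to the closure gives (5). □

*Remark 1* Normalization was used only to place $(\beta',\gamma)$ in $S_\delta$. Without it, every point of $S_\delta$ is still within $\varepsilon$ of $S$. □

The rest of this section concerns sharpness and is not needed for the proof above. Here $\gamma$ is absent, all $p_j^\pm$ equal one surrogate $\rho$, and all widths equal $\tau$. Thus (4) holds with equality. In both examples $A$ has one row, so Assumption A holds.

*Example 1* The bound (5) is attained. Take the constraint $-|\beta|_0\le-1$ on $\mathbb R$ and $\rho(t,\tau)=\min(1,|t|/\tau)$. Then $\operatorname{cl}S=\mathbb R$ and $S_\delta=\{\beta\mid|\beta|\ge\tau\}$ are at distance exactly $\tau$. □

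*Example 2* Normalization cannot be omitted. Take the constraint $|\beta_1|_0+|\beta_2|_0\le1$ and

$$
\rho(t,\tau)=\min(1,\ \tau+|t|/\tau),
$$

which satisfies (R1)–(R3). Let $\tau\le1/2$, so that $0\in S_\delta$. Since $\rho\ge\tau$, every $\beta\in S_\delta$ has $\rho(\beta_j,\tau)\le1-\tau$, and hence $|\beta_j|<\tau$, for $j=1,2$. But $S$ is the union of the two axes, so the PH distance is infinite. □

The only combinatorial step in the proof is the use of Assumption A. The next statement, a counterpart of [4, Proposition 5(b)], shows that this assumption is necessary.

**Proposition 1** *In the setting just described, let $\rho$ be normalized. If $S_\delta$ converges to $\operatorname{cl}S$ in the PH sense as $\tau\downarrow0$, then Assumption A holds.*

*Proof* Let $z\in[0,1]^n$ satisfy $Az\le b$ and $z_j=1$ for $j\in I$. For $\tau\le1$, put $\beta^\tau_j=1$ for $j\in I$. For $j\notin I$, the intermediate value theorem gives $\beta_j^\tau\in[0,\tau]$ with $\rho(\beta_j^\tau,\tau)=z_j$. Then $\beta^\tau\in S_\delta$, and $\beta^\tau$ tends to the indicator vector of $I$. That vector therefore lies in $\operatorname{cl}S$. Any $\beta\in S$ at distance less than one from it is nonzero on $I$, and $\|\beta\|_0$ is the required binary solution. □

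## 4 Limits of B-stationary solutions

We now consider an ordinary ASC system and write $C\triangleq\operatorname{cl}S\subseteq\mathbb R^n$. The tangent cone $\mathscr T(x;X)$ of a set $X$ at $x\in X$ consists of all limits of $(x^k-x)/t_k$ with $x^k\in X$ and $t_k\downarrow0$. The point $x$ is *B-stationary* for a $C^1$ function $f$ on $X$ if $\nabla f(x)^Tv\ge0$ for all $v\in\mathscr T(x;X)$.

Following [4], associate with $\bar\beta\in\mathbb R^n$ the sets

$$
\mathscr A\triangleq\{i\mid A_{i\bullet}\|\bar\beta\|_0=b_i\},
$$

$$
\mathscr J\triangleq\Big\{J\subseteq\{1,\dots,n\}\setminus\operatorname{supp}(\bar\beta)\ \Big|\ A\|\bar\beta\|_0+\sum_{j\in J}A_{\bullet j}\le b\Big\}.
$$

The surrogates in this section need not be normalized.

**Theorem 2** *Let $\|\delta^k\|_\infty\to0$ and $\beta^k\to\bar\beta$, and let $f$ be $C^1$ on an open set containing $\bar\beta$ and the points $\beta^k$. Suppose that each $\beta^k$ is B-stationary for $f$ on $S_{\delta^k}$. Suppose also that $i\in\mathscr A$ whenever the $i$th constraint of $S_{\delta^k}$ is active at $\beta^k$ for infinitely many $k$.*

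(a) *If $\bar\beta\in C$, then $\bar\beta$ is B-stationary for $f$ on $C$ if and only if*

$$
\partial_jf(\bar\beta)=0\quad\text{for all } j\in\bigcup_{J\in\mathscr J}J\ \text{ such that } A_{ij}\ne0\text{ for some } i\in\mathscr A. \tag{6}
$$

(b) *If Assumption A holds and $\delta^k$ satisfies (4) for all large $k$, then $\bar\beta\in C$.*

*Proof* Part (b) follows from Remark 1.

For (a), the closure of the set of vectors with a given support is the corresponding coordinate subspace. So $C$ is a finite union of coordinate subspaces, one for each binary solution of $Az\le b$. Those containing $\bar\beta$ have the index sets $\operatorname{supp}(\bar\beta)\cup J$ with $J\in\mathscr J$, and there is at least one. The others are at positive distance from $\bar\beta$. Hence $\mathscr T(\bar\beta;C)$ is the union of the subspaces containing $\bar\beta$, and B-stationarity means that

$$
\partial_jf(\bar\beta)=0\quad\text{for all } j\in\operatorname{supp}(\bar\beta)\cup\bigcup_{J\in\mathscr J}J. \tag{7}
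$$

Clearly (7) implies (6). For the converse, it suffices to show that $\partial_jf(\bar\beta)=0$ whenever (i) $\bar\beta_j\ne0$, or (ii) $A_{ij}=0$ for all $i\in\mathscr A$.

For such an index $j$ and all large $k$, a small change of $\beta^k_j$ does not alter any constraint that is active at $\beta^k$. In case (i), this is because $|\beta_j^k|>\|\delta^k\|_\infty$, so both surrogates are constant near $\beta_j^k$. In case (ii), it is because all active constraints have their indices in $\mathscr A$, and so do not involve $\beta_j$. The inactive constraints remain satisfied by continuity. Thus $\pm e^j\in\mathscr T(\beta^k;S_{\delta^k})$, which gives $\partial_jf(\beta^k)=0$. Letting $k\to\infty$ completes the proof. □

*Remark 2* Criterion (7) appears in [4, Lemma 1] for $\bar\beta\in S$. The derivation above uses the standard description of the tangent cone of a finite union of subspaces; see, for example, [8, Proposition 2.1]. □

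*Remark 3* A column-wise uni-sign matrix satisfies Assumption A, so parts (a) and (b) together contain [4, Theorem 2]. They dispense with the equal widths, the derivative conditions (R4), and the tangent cone representation (20) assumed there. Part (a) holds for every matrix $A$. Both parts apply, for instance, to the hierarchy $|\beta_1|_0\le|\beta_2|_0\le|\beta_3|_0$. Its middle column has mixed signs, and Assumption A follows by rounding every coordinate up. □
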